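# Networked pointing without positions: A rigidity criterion and global convergence for generic layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study target pointing by stationary agents that know no positions and exchange no estimates. Each agent measures the headings and bearings of its neighbors in an undirected graph, and at least two agents see the stationary target. For generic layouts in space, we prove that a deterministic law which leaves correct headings at rest can converge locally if and only if the graph, with the target-sensing agents joined to each other, is rigid in the *plane*. One memoryless law works on all such graphs. With an arbitrarily small decaying dither, it converges almost surely from every initial state. Without dither, it converges almost globally on every 6-connected graph, and 6 cannot be lowered. For generic planar layouts, bearings alone never suffice for such laws. When the angles of some triangles of agents are known, we obtain an exact planar criterion and the same convergence under dither.

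**Keywords:** Networked control, target pointing, bearing-only sensing, graph rigidity.

## 1. INTRODUCTION

Arrays of optical terminals, telescopes and cameras often have to aim at an object that only a few members can see. Zhang et al. (2014) solved this problem for a collinear array whose two end agents point at the target. Trinh et al. (2018) allowed arbitrary planar layouts, but supplied the agents with desired relative angles that already encode the target. They left general graphs open and observed that some information on relative positions is needed.

Two-step strategies avoid collinearity by estimating coordinates first. In Trinh et al. (2020), the agents localize the network by exchanging position estimates. Li et al. (2025) identify the removal of collinearity as the open issue, and remove it for agents that know their own positions and exchange estimates of the target. This leaves the basic question unanswered: which networks can point at a target by merely watching their neighbors?

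We answer this question for generic layouts, a stationary target and undirected sensing. The contributions are as follows.

- We construct a memoryless controller that needs no positions, distances or common frame. In the plane it uses the angles of triangles of neighbors. The closed loop never increases a weighted sum of the *true* pointing errors, although no agent can evaluate that sum.
- We find the exact graph condition for local convergence among all deterministic laws that leave correct headings at rest, including laws with memory (Theorem 1). In space it is Laman's condition for planar rigidity. Our controller works whenever it holds.
- Under the same condition, a decaying dither gives almost sure convergence from every initial state (Theorem 2).
- In space, the undithered controller converges almost globally on every 6-connected graph, and this connectivity is best possible. In both dimensions, it does so on graphs spanned by a 3-tree, given their triangle angles in the planar case (Theorem 3).

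A link between intersecting lines in space and planar rigidity was found by Raz (2016) and developed by Hollering et al. (2025). They study varieties of freely moving lines, without dynamics. Here each line is hinged at a fixed agent, and Theorem 3 must exclude every false configuration, however degenerate. For this we adapt the random ordering of Villányi (2023) and a vertex-deletion step going back to Lovász and Yemini (1982). Range-weighted angular errors, like our Lyapunov function, have been used in formation control by Tron et al. (2016).

## 2. PROBLEM FORMULATION

Let $d\in\{2,3\}$ and $n\ge3$. Agent $i\in\mathcal I=\{1,\dots,n\}$ is fixed at $p_i\in\mathbb R^d$ and controls the rate of its unit heading $h_i$. The state $h=(h_i)$ lies in $\mathcal H=(S^{d-1})^n$. The target is fixed at $q$, and we call $(p,q)$ the *layout*. Put

$$\rho_i=\|q-p_i\|,\quad z_i=\frac{q-p_i}{\rho_i},\quad g_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\quad M_{h_i}=I-h_ih_i^T .$$

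The correct state is $z=(z_i)$. Let $\ell_i$ be the line through $p_i$ with direction $h_i$. Lines are projective, so parallel lines meet.

The sensing graph $\mathcal G$ is undirected, with neighbor sets $N_i$. In its own frame, agent $i$ measures $h_i$, and also $h_j$ and $g_{ij}$ for $j\in N_i$. As in Li et al. (2025), there are two types of agents:

- **Sensing agents (SAs)** also measure $z_i$. They form a set $\mathcal I_1$ with $|\mathcal I_1|\ge2$.
- **Non-sensing agents (NSAs)** have no measurement of the target.

Two lines in space, or three in the plane, generally have no common point. We therefore work with a family $\mathcal C$ of groups of this size, called *cells*.

- For $d=3$, the cells are the edges of $\mathcal G$. No further information is given.
- For $d=2$, the cells are a given family of triangles of $\mathcal G$. The members of a cell know its interior angles, for example from an initial calibration. Bearing-only sensing is the case $\mathcal C=\emptyset$.

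**Assumption 1.** The layout is generic: its $d(n+1)$ coordinates are algebraically independent over $\mathbb Q$.

Almost every layout is generic. In a generic layout, no $d+1$ of the points $p_1,\dots,p_n,q$ lie in a hyperplane.

We call a deterministic law *admissible* if it has the following properties:

- Each $\dot h_i$ is a causal function of the measurement history of agent $i$ and, for $d=2$, of the angles it knows.
- The closed loop has unique solutions.
- For every layout in some neighborhood of $(p,q)$, a network started in the correct state of that layout stays there.

Memory, time dependence, discontinuities and approximate prior knowledge of the layout are all allowed.

**Problem 1.** Under Assumption 1, determine the networks for which an admissible law achieves $h(t)\to z$ from all initial states near $z$. For these networks, obtain convergence from arbitrary initial headings.

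## 3. MAIN RESULTS

### 3.1 Position-free Pointing Controller

Order each cell $e$ arbitrarily, and let $\perp$ denote rotation by $\pi/2$. Define

$$
\begin{aligned}
&d=3,\ e=(i,j): && c_{e,i}=h_i\times h_j,\quad c_{e,j}=h_j\times h_i,\\
&d=2,\ e=(i,j,k): && c_{e,i}=\det(h_j,h_k)\,h_i^\perp\quad\text{and cyclically.}
\end{aligned}
$$

Set $c_{e,m}=0$ for $m\notin e$. In both cases,

$$c_{e,i}^Th_i=0,\qquad \sum_{i\in e}c_{e,i}=0. \tag{1}$$

In particular, $c_e=(c_{e,i})$ is tangent to $\mathcal H$. The *concurrency error* of the cell is

$$\varepsilon_e=\sum_{i\in e}c_{e,i}^Tp_i .$$

For $d=3$ it equals $(h_i\times h_j)^T(p_i-p_j)$. For $d=2$ it is, up to sign, the determinant of the three line equations. Hence $\varepsilon_e=0$ exactly when the lines of $e$ have a common point.

Let $L_e$ be the largest distance between members of $e$. Let $b_i=1$ for SAs and $b_i=0$ for NSAs. The controller is

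$$\dot h_i=f_i(h):=-\sum_{e\ni i}\frac{\varepsilon_e}{L_e}\,c_{e,i}+b_iM_{h_i}z_i . \tag{2}$$

The first term turns the lines of each cell toward concurrency, and the second turns the SAs toward the target. By (1),

$$\frac{\varepsilon_e}{L_e}=\sum_{j\in e\setminus\{i\}}\frac{\|p_j-p_i\|}{L_e}\,c_{e,j}^Tg_{ij}.$$

The length ratios equal 1 for $d=3$ and follow from the sine rule for $d=2$. The product $\varepsilon_ec_{e,i}$ does not depend on the ordering of $e$, and it transforms as a vector under changes of frame. So agent $i$ can evaluate (2) from its own data. In space, the controller is simply

$$\dot h_i=\sum_{j\in N_i}\big[g_{ij}^T(h_i\times h_j)\big]\,(h_i\times h_j)+b_iM_{h_i}z_i .$$

### 3.2 Solvability and Stability Analysis

Gradients and Laplacians are taken on $\mathcal H$. Define

$$V(h)=\sum_i\rho_i(1-h_i^Tz_i)=\tfrac12\sum_i\rho_i\|h_i-z_i\|^2 .$$

Its critical points are the $2^n$ states $z^s=(s_iz_i)$ with $s\in\{\pm1\}^n$. Let $K(h)$ be the positive semidefinite operator on the tangent space given by

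$$v^TK(h)v=\sum_{e\in\mathcal C}\frac{(c_e^Tv)^2}{L_e}+\sum_{i\in\mathcal I_1}\frac{\|v_i\|^2}{\rho_i}. \tag{3}$$

**Lemma 1.** *The closed loop (2) is $\dot h=-K(h)\nabla V(h)$. In particular,*

$$\dot V=-\sum_{e\in\mathcal C}\frac{\varepsilon_e^2}{L_e}-\sum_{i\in\mathcal I_1}\rho_i\|M_{h_i}z_i\|^2\le0 . \tag{4}$$

*Moreover, $K(z^s)=K(z)$ for all $s$. If $K(z)\succ0$, then $z$ is locally exponentially stable, and every other $z^s$ is a hyperbolic equilibrium with a positive eigenvalue.*

*Proof.* The $i$th block of $\nabla V$ is $M_{h_i}(p_i-q)=-\rho_iM_{h_i}z_i$. By (1),

$$c_e^T\nabla V=\sum_{i\in e}c_{e,i}^T(p_i-q)=\varepsilon_e .$$

Thus the unknown target cancels. Comparing (2) with (3) gives $f=-K\nabla V$ and (4).

The vector $c_e$ is linear in each heading of $e$. Hence $c_e(z^s)=\pm c_e(z)$ and $K(z^s)=K(z)$. The Hessian of $V$ at $z^s$ is $H_s=\operatorname{diag}(s_i\rho_iI_{d-1})$, so the Jacobian there is $-K(z)H_s$. If $K(z)\succ0$, this is similar to $-K(z)^{1/2}H_sK(z)^{1/2}$. Sylvester's law of inertia gives the remaining claims. ∎

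Next we express $K(z)\succ0$ in terms of the graph. Let $\bar{\mathcal C}$ consist of $\mathcal C$ together with all pairs of SAs if $d=3$, or all triples of SAs if $d=2$. Call $\mathcal B\subseteq\bar{\mathcal C}$ *sparse* if

$$|\mathcal B'|\le(d-1)\Big|\bigcup_{e\in\mathcal B'}e\Big|-d\qquad\text{for all nonempty }\mathcal B'\subseteq\mathcal B .$$

**Assumption 2.** The family $\bar{\mathcal C}$ has a sparse subfamily with $(d-1)n-d$ members.

For $d=3$, this says that $\mathcal G$, with the SAs joined to each other, contains a spanning Laman graph. Equivalently, it is generically rigid in the plane.

**Lemma 2.** *Under Assumption 1, $K(z)\succ0$ if and only if Assumption 2 holds.*

*Proof.* Write $z_i$ as a multiple of $(y_i,1)$, with $y_i\in\mathbb R^{d-1}$. The coordinates of the $y_i$ are algebraically independent. Modulo $z_i$, each $v_i\perp z_i$ has a unique representative $(u_i,0)$. Since $c_{e,i}\perp z_i$, the equation $c_e^Tv=0$ becomes

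$$
\begin{aligned}
\det(y_i-y_j,\;u_i-u_j)&=0 &&(d=3),\\
(y_j-y_k)u_i+(y_k-y_i)u_j+(y_i-y_j)u_k&=0 &&(d=2).
\end{aligned} \tag{5}
$$

These equations have the $d$-dimensional space of trivial solutions $u_i=\alpha y_i+\beta$, where $\alpha\in\mathbb R$ and $\beta\in\mathbb R^{d-1}$.

The equations for all pairs, respectively triples, of SAs say precisely that $u$ agrees on $\mathcal I_1$ with a trivial solution. That solution is unique because $|\mathcal I_1|\ge2$. By (3), the solution space for $\bar{\mathcal C}$ is therefore the direct sum of the trivial solutions and $\ker K(z)$. So $K(z)\succ0$ exactly when the equations (5) for $\bar{\mathcal C}$ have rank $(d-1)n-d$.

For generic $y$, a family of equations (5) is linearly independent if and only if it is sparse. For $d=3$, rotating each $u_i$ by $\pi/2$ turns (5) into the rows of the planar rigidity matrix, and this is the theorem of Pollaczek-Geiringer (1927) and Laman (1970). For $d=2$, equation (5) says that three lifted points $(y_i,u_i)$ are collinear, and this is the lifting theorem of Whiteley (1989) for generic pictures on a line. The lemma follows. ∎

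To obtain a converse for all admissible laws, consider the set

$$Z=\{h\in\mathcal H:\ \varepsilon_e(h)=0\ \text{for } e\in\mathcal C,\ \ h_i=z_i\ \text{for } i\in\mathcal I_1\}.$$

**Lemma 3.** *Under Assumption 1, if $K(z)$ is singular, then $z$ is not isolated in $Z$.*

*Proof.* Let $k=\dim\ker K(z)\ge1$. For fixed $h$, let $\Lambda(h)$ be the space of all $(p',q')$ solving the linear system

$$\sum_{i\in e}c_{e,i}(h)^Tp_i'=0\quad(e\in\mathcal C),\qquad h_i\wedge(q'-p_i')=0\quad(i\in\mathcal I_1).$$

The linear map $(p',q')\mapsto(M_{h_i}(p_i'-q'))_i$ is onto the tangent space, and its kernel has dimension $n+d$. By (1) and (3), $\Lambda(h)$ is the preimage of $\ker K(h)$. Thus $\dim\Lambda(z)=n+d+k$.

Each row of the system is polynomial in $h$ with integer coefficients, and is homogeneous in each $h_i$. So the rank at $z$ equals the rank at the algebraically independent vectors $q-p_i$. This rank is maximal, and hence constant near $z$.

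Consequently, near $(z,p,q)$, the triples $(h,p',q')$ with $(p',q')\in\Lambda(h)$ form a smooth manifold of dimension

$$(d-1)n+(n+d+k)=d(n+1)+k .$$

Its projection to the layouts has a smooth local section, which assigns to each layout its correct state. The projection is therefore a submersion at $(z,p,q)$. Its fiber over $(p,q)$ is locally a $k$-dimensional manifold, and it lies in $Z$. ∎

**Lemma 4.** *Let $h\in Z$. Suppose that for every edge $ij$, the lines $\ell_i,\ell_j$ meet in a single finite point $x_{ij}$ lying ahead of both agents. Then the data of any one agent $i$ coincide with its data in the correct state of some layout. Under Assumption 1, every $h\in Z$ near $z$ satisfies the hypothesis, and this layout tends to $(p,q)$ as $h\to z$.*

*Proof.* Put $q'=p_i+\rho_ih_i$ and

$$p_j'=p_i+\frac{\rho_i}{\|x_{ij}-p_i\|}(p_j-p_i)\qquad(j\in N_i).$$

Leave the other agents in place. The homothety with center $p_i$ that sends $p_j$ to $p_j'$ sends $x_{ij}$ to $q'$. So $h_i$ and all $h_j$, $j\in N_i$, point at $q'$ in the new layout, and the bearings $g_{ij}$ are unchanged. If $i$ is an SA, then $q'=q$. If $d=2$ and $\{i,j,k\}$ is a cell, then $x_{ij}=x_{ik}$, so the cell keeps its angles.

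For $h\in Z$ near $z$, adjacent lines meet and are not parallel, and $x_{ij}\to q$ as $h\to z$. This gives the last claim. ∎

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *Some admissible law achieves $h(t)\to z$ from all initial states near $z$.*
2. *Assumption 2 holds.*
3. *The state $z$ is locally exponentially stable under (2).*

*Proof.* Lemmas 1 and 2 give 2 ⇒ 3. The law (2) is admissible, so 3 ⇒ 1.

Suppose that Assumption 2 fails, and fix an admissible law. By Lemmas 2 and 3, there are states $h\in Z\setminus\{z\}$ arbitrarily near $z$. Consider the constant trajectory at such a state. By Lemma 4, each agent has the same measurement history as in the correct state of a nearby layout, so it does not turn. The constant trajectory is thus the solution starting at $h$, and statement 1 fails. ∎

With two SAs in space, the least possible number of links is therefore $2n-4$. In the plane, Assumption 2 fails if $\mathcal C=\emptyset$ and there is an NSA. Bearings alone then admit no convergent admissible law, even on the complete graph.

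### 3.3 Global Convergence with Dither

Under Assumption 2, false equilibria may still exist far from $z$ (see Example 1). However, $V$ has no local minimum other than $z$, so leaving them requires no barrier to be crossed. We add isotropic noise:

$$dh_i=f_i(h)\,dt+\sqrt{2a(t)}\,M_{h_i}\circ dB_i . \tag{6}$$

The $B_i$ are independent standard Brownian motions in $\mathbb R^d$, and the integral is of Stratonovich type. The intensity $a\ge0$ is continuous and bounded, with

$$\int_0^\infty a\,dt=\infty,\qquad\int_0^\infty a^2\,dt<\infty . \tag{7}$$

For example, $a(t)=a_0/(1+t)$ works for any $a_0>0$. No tuning to the layout or graph is needed.

**Theorem 2.** *Under Assumptions 1–2 and condition (7), the solution of (6) converges to $z$ almost surely, for every initial state.*

*Proof.* The generator is $\mathcal L_t=f\cdot\nabla+a(t)\Delta$. We construct a smooth function $W\ge0$, vanishing only at $z$, such that

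$$\mathcal L_tW\le-\gamma\,a(t)W+C\,a(t)^2 . \tag{8}$$

Here and below, $\gamma$ and $C$ are positive constants that may change from line to line. By Lemma 2, $K(z)\succ0$.

*Step 1: modifying $V$ at its unstable critical points.* Around each $z^s\ne z$, choose a coordinate ball $\|\xi\|<2r$ centered at $z^s$. Take the closed balls disjoint and not containing $z$. Since $K(z^s)\succ0$ and $H_s$ is nonsingular, for small $r$ we have $f\cdot\nabla V\le-\gamma\|\xi\|^2$ on each ball.

By Lemma 1, the Jacobian at $z^s$ has a left eigenvector with eigenvalue $\kappa>0$. This gives a nonzero linear function $\eta(\xi)$ with

$$f\cdot\nabla\eta=\kappa\eta+O(\|\xi\|^2).$$

Let $\chi$ be a smooth cutoff supported in the ball and equal to 1 on $\|\xi\|\le r$. For $0<\mu\le1$, put $\psi_s=\chi\sqrt{\eta^2+\mu^2}$. On $\|\xi\|\le r$,

$$f\cdot\nabla\psi_s=\frac{\eta}{\sqrt{\eta^2+\mu^2}}\big(\kappa\eta+O(\|\xi\|^2)\big)\ge-C\|\xi\|^2,$$

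with $C$ independent of $\mu$. The same lower bound holds for $r\le\|\xi\|<2r$, because $\psi_s$ and $\nabla\psi_s$ are bounded uniformly in $\mu$.

Set $U=V-\delta\sum_s\psi_s$. Fix $\delta>0$, independently of $\mu$, so small that $U>0$ and $f\cdot\nabla U\le-\gamma\|\xi\|^2$ on each ball. Then every critical point of $U$ is one of the $z^s$. At $z^s\ne z$,

$$\Delta U=\Delta V-\delta\|\nabla\eta\|^2/\mu .$$

Fix $\mu$ so small that this is negative for every such $s$. We now have three properties:

- $U=V$ near $z$, and $U>0$ except at $z$.
- $f\cdot\nabla U\le0$ everywhere.
- $\Delta U<0$ at every critical point of $U$ other than $z$.

*Step 2: constructing $W$.* For $\lambda>0$, put $W=\int_0^Ux\exp(-\lambda x)\,dx$. Then $f\cdot\nabla W\le0$ and

$$\Delta W=\exp(-\lambda U)\big[U\Delta U+(1-\lambda U)\|\nabla U\|^2\big].$$

Choose an open neighborhood $O$ of $z$ on which $U=V$, $f\cdot\nabla V\le-\gamma V$ and $\|\nabla V\|^2\le CV$.

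The bracket is nonincreasing in $\lambda$. At each point outside $O$, it is negative for large $\lambda$, by Step 1. By compactness, a single $\lambda$ makes it negative on all of $\mathcal H\setminus O$. There we obtain $\mathcal L_tW\le-\gamma a$, which gives (8) because $W$ is bounded.

On $O$, we have $W\le V^2/2$ and

$$\mathcal L_tW\le-\gamma V^2+CaV\le-\frac\gamma2V^2+\frac{C^2}{2\gamma}a^2 .$$

Since $a$ is bounded, (8) holds on $O$ as well.

*Step 3: convergence.* We use the argument of Robbins and Siegmund (1971). By (8) and Itô's formula,

$$W(h(t))+\gamma\int_0^ta\,W(h)\,d\tau+C\int_t^\infty a^2\,d\tau$$

is a nonnegative supermartingale. It therefore has a finite limit almost surely. Hence $\int_0^\infty aW\,d\tau<\infty$ and $W(h(t))$ converges. By (7) the limit is zero, so $h(t)\to z$. ∎

The proof uses Assumptions 1–2 only through $K(z)\succ0$. It also covers non-generic layouts satisfying that inequality.

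### 3.4 Almost Global Convergence without Dither

We now show that sufficient connectivity removes all equilibria other than the $z^s$. A graph is *6-connected* if it has more than six vertices and stays connected after any five or fewer are deleted.

**Lemma 5.** *Let $d=3$, let Assumption 1 hold, and let $\mathcal G$ be 6-connected. Let $\ell_i\ni p_i$ be lines such that adjacent lines have a common point and the lines of the SAs contain $q$. Then all the lines contain $q$.*

*Proof.* Suppose not. Two SA lines meet only at $q$, so no point lies on all the lines. We show that the lines then have too few free parameters to pass through generic agents.

*Step 1: three types of lines.* No three agents are collinear, so a line belongs to at most two agents. Call it *double* if it belongs to two. From now on, coinciding lines are counted once. A *crossing* is a point on two distinct lines. A line is called

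- *anchored* if it contains $q$ or is double;
- *loose* if it is not anchored and has exactly one crossing;
- *tied* if it is not anchored and has at least two crossings.

Every line has one of these types, since every agent has a neighbor. No four of $p_1,\dots,p_n,q$ are coplanar. Hence no four distinct lines are coplanar, and two anchored lines can meet only at $q$. We need three further facts.

**(A)** *If $x$ is the crossing of a loose line, then at least six agents have non-loose lines through $x$.*

Consider the agents whose lines are loose with crossing $x$. Each of their neighbors has a line through $x$, and if that line is loose, its crossing is $x$. Some agent has a line missing $x$. So the agents with non-loose lines through $x$ separate $\mathcal G$, and there are at least six of them.

**(B)** *If $\ell$ is tied, the other non-loose lines meeting $\ell$ belong to at least six agents, and they do not all meet $\ell$ at one point.*

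By (A), every crossing of $\ell$ lies on another non-loose line. This proves the second claim. If no loose line meets $\ell$, the neighbors of its agent supply six agents. Otherwise, (A) supplies five at one crossing, and a second crossing supplies a sixth.

**(C)** *Some tied line meets an anchored line.*

By connectivity, a line $\ell$ containing $q$ meets a line $\ell'$ missing $q$, at a point $x\ne q$. The only anchored line through $x$ is $\ell$. So either $\ell'$ is tied, or it is loose and (A) gives a tied line through $x$.

*Step 2: counting parameters.* Given an ordering of the lines, start from the field $\mathbb Q(q)$ and adjoin, line by line, the ratios of their Plücker coordinates. Define the *cost* of a line as the increase in transcendence degree at its step.

The positions have transcendence degree $3n$ over $\mathbb Q(q)$. Once $\ell_i$ is adjoined, $p_i$ adds at most one. Therefore, in every ordering,

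$$\text{total cost}\ge2n . \tag{9}$$

The cost of a line is at most the dimension of any variety of lines that contains it and is defined over the preceding field. This gives the following bounds:

- Every line costs at most 4.
- A line meeting an earlier line costs at most 3.
- A line meeting two earlier lines, or containing $q$, costs at most 2.
- A line $\ell$ met by three earlier lines, not all at the same point of $\ell$, costs at most 1.

To see the last bound, suppose first that the three lines are coplanar. Their plane contains two points of $\ell$, and hence $\ell$. Suppose next that they have a common point. This point is off $\ell$, so all three lie in the plane spanned by it and $\ell$. Both cases give four coplanar lines, which is impossible. The transversals of three distinct lines that are neither coplanar nor concurrent form a one-dimensional variety (Raz, 2016, Lemma 7).

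*Step 3: a random ordering.* Put the anchored lines first, then the tied lines in uniformly random order, and then the loose lines. An anchored line costs at most 2 per agent. A loose line costs at most 2, because by (A) it meets at least three earlier lines.

Let $\ell$ be tied, and let $\mathcal N$ be the set of other non-loose lines meeting it. By (B), $\mathcal N$ contains at least three lines, not all through one point of $\ell$.

*Case 1: $\mathcal N$ has no anchored line.* Choose six lines of $\mathcal N$, not all through one point of $\ell$. The number $m$ of these that precede $\ell$ is uniform on $\{0,\dots,6\}$. Given $m$, they form a uniformly random $m$-subset of the six.

For $m\ge3$, at most $\binom5m$ such subsets pass through a single point of $\ell$, the worst case being five lines through one point. So the cost is at most 1 with conditional probability at least $1-\binom5m/\binom6m=m/6$. Hence

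$$\mathbb E[\text{cost of }\ell]\le2+\frac{2+1}{7}-\frac17\sum_{m=3}^6\frac m6=2 .$$

*Case 2: $\mathcal N$ has exactly one anchored line.* That line belongs to at most two agents, so $\mathcal N$ has at least four tied lines. Choose four which, together with the anchored line, do not all pass through one point of $\ell$. The number $m$ of these four that precede $\ell$ is uniform on $\{0,\dots,4\}$.

The cost is at most 3 if $m=0$, at most 1 if $m=4$, and at most 2 otherwise. With positive probability, $m=3$ and the cost is at most 1. So the expected cost is less than 2.

*Case 3: $\mathcal N$ has at least two anchored lines.* The cost is always at most 2. It is at most 1 when $\ell$ is the last tied line. Again the expected cost is less than 2.

By (C), some tied line falls under Case 2 or Case 3. The expected total cost is thus less than $2n$, contradicting (9). ∎

We say that $\mathcal G$ is *spanned by a 3-tree* if its agents can be ordered as follows: the first four are mutually adjacent, and each later agent is adjacent to three mutually adjacent earlier ones.

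**Theorem 3.** *Let Assumption 1 hold, and suppose that either*

- *(a) $d=3$ and $\mathcal G$ is 6-connected; or*
- *(b) $\mathcal G$ is spanned by a 3-tree and, if $d=2$, all triangles of $\mathcal G$ are cells.*

*Then, for any choice of at least two SAs, the solution of (2) converges exponentially to $z$ from every initial state outside a set of measure zero. In (a), 6 cannot be replaced by 5, even for local convergence under an arbitrary admissible law.*

*Proof.* By (4), $\dot V=0$ exactly when the lines of each cell have a common point and the SA lines contain $q$. We claim that all lines then contain $q$. In case (a), this is Lemma 5.

In case (b), consider four mutually adjacent agents. For $d=3$, their lines meet pairwise and are not coplanar, so they have a common point. For $d=2$, any three of the four line equations are dependent, so the four have rank at most two and again have a common point. The lines of three agents have at most one common point, because the agents are not collinear. By induction along the ordering, all lines share a point. The two SA lines force it to be $q$.

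Thus $\dot V$ vanishes only at the states $z^s$. In particular, $z$ is isolated in $Z$, and Lemma 3 gives $K(z)\succ0$. By LaSalle's principle, every trajectory converges to some $z^s$. By Lemma 1 and the stable manifold theorem, the initial states attracted to any $z^s\ne z$ form a null set. All other trajectories converge to $z$, which is locally exponentially stable.

For sharpness, we use the construction of Lovász and Yemini (1982). Replace each vertex of $K_{5,5}$ by a copy of $K_5$, attaching its five edges to distinct vertices of the copy. This gives a 5-connected graph with $n=50$. With two SAs, a sparse subfamily of $\bar{\mathcal C}$ has at most $10\cdot7+25+1=96$ members. Assumption 2 requires 97, so Theorem 1 applies. ∎

## 4. EXAMPLES AND CONCLUSIONS

**Example 1 (the role of dither).** Let $d=3$ and $n=6$, with SAs 1, 2 and edges 13, 23, 45, 46, 56, 14, 25, 36. Adding the edge 12 gives the triangular prism, which is a Laman graph. So Assumption 2 holds.

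Suppose that the segments from $p_1,p_2,p_3$ to $q$ cross the plane of $p_4,p_5,p_6$ at points $x_1,x_2,x_3$ close to the centroid of that triangle. This describes a nonempty open set of layouts, which therefore includes generic ones. For $k=1,2,3$, let agent $k$ point at $q$ and agent $k+3$ point at $x_k$.

Adjacent lines then meet ahead of both agents, but agents 4, 5, 6 miss the target. By Lemma 4, any law that is admissible at every layout stays at this false state forever. No such law converges from every initial state, whereas (6) does so almost surely.

**Example 2 (non-collinear chains).** Number the agents of a generic layout along a chain, with SAs 1 and $n$. For $d=2$, let all triangles be cells. If $i$ and $j$ are adjacent whenever $|i-j|\le2$, Assumption 2 holds and Theorem 2 applies. If they are adjacent whenever $|i-j|\le3$ and $n\ge4$, Theorem 3(b) applies.

With nearest neighbors only, collinearity cannot simply be dropped for differentiable memoryless laws, even when positions are supplied.

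**Proposition 1.** *Let $d=2$ and $n\ge4$, and let $\mathcal G$ be the path $1,\dots,n$ with SAs 1 and $n$. Let the turning rate of agent $i$ be a function of the headings and positions of itself and its neighbors, and of $z_i$ if it is an SA. Suppose that these functions are $C^1$ in the headings, and that the correct state is an equilibrium for every layout. Then for some generic layout it is not exponentially stable.*

*Proof.* Let $J$ be the tridiagonal Jacobian at $z$ in heading angles. Sliding $q$ along the ray of agent 1 changes $z_2$ but not $z_1$, so $J_{12}=0$. Similarly, $J_{n,n-1}=0$.

Let $A$ consist of rows $2,\dots,n-1$ of $J$. Differentiating the equilibrium condition with respect to $q$ gives $AT=0$, where $T$ is the $n\times2$ matrix with rows $t_i=z_i^\perp/\rho_i$. Since $T$ has rank two, the minor of $A$ omitting columns $j<k$ equals $(-1)^{j+k}\det(t_j,t_k)$ times a factor independent of $j,k$. The submatrix omitting columns 1 and 2 is triangular. Therefore

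$$\det J=(-1)^nJ_{11}J_{nn}\,\frac{\det(t_1,t_n)}{\det(t_1,t_2)}\prod_{i=2}^{n-1}J_{i,i+1}.$$

Fix $q,p_2,\dots,p_{n-1}$. As $n\ge4$, no row of $J$ depends on both $p_1$ and $p_n$. So, for some functions $u$ and $v$,

$$\det J=u(p_1)\,v(p_n)\det(z_1,z_n).$$

Choose two positions of agent 1 with target bearings near $10^\circ$ and $30^\circ$, and two positions of agent $n$ with bearings near $20^\circ$ and $40^\circ$. Make all choices so that the four resulting layouts are generic. Exactly one of the four values of $\det(z_1,z_n)$ is negative, so the product of the four values of $\det J$ is at most zero. Exponential stability would give each of them the sign $(-1)^n$, and hence a positive product. ∎

For generic layouts, a stationary target and undirected sensing, a single counting condition decides whether an admissible law can achieve local target pointing without positions. The controller (2) succeeds whenever this condition holds, and a decaying dither makes its convergence global with probability one. We have not determined whether a deterministic law can converge almost globally on *every* graph satisfying the condition. Directed sensing and moving targets also remain open.
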